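# Is Bayesian MAML Harder to Learn than MAML? Minimax Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In meta linear regression, Chen and Chen (2022) bound the statistical errors of model-agnostic meta learning (MAML) and Bayesian MAML by terms of order $1/T$, where $T$ is the number of tasks, plus a remainder. When task parameters depend on feature covariances, the remainder need not vanish as $T$ grows. We determine how far any estimator can improve these bounds for Gaussian features.

For MAML, the remainder can be removed. For Bayesian MAML, there is a phase transition in the ratio of the dimension $d$ to the per-task sample size $N$. Below an explicit threshold the minimax rate is $1/T$. Above it the rate is $T^{-\beta+o(1)}$, where $\beta<1$ is a ratio of elliptic integrals. The upper and lower bounds hold for all $T$ up to an exponential in $d$, and they show that the weak-dependence hypothesis of Chen and Chen is essentially necessary. Finally, whenever $d>N$, even infinitely many tasks do not identify the optimal Bayesian MAML initialization.

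## 1 INTRODUCTION

Initialization-based meta learning uses $T$ training tasks to choose a starting point for new tasks. MAML adapts this point by gradient steps (Finn et al., 2017). Implicit MAML (iMAML) regularizes towards it (Rajeswaran et al., 2019), and Bayesian MAML (BaMAML) treats it as a prior mean (Grant et al., 2018).

Chen and Chen (2022) compare these methods in linear regression. They split the meta-test risk into an optimal population risk and a statistical error. In their distribution-agnostic case, each task has its own feature covariance. Their bounds on the statistical errors of MAML and BaMAML then consist of terms of order $1/T$ and the remainder

$$
\Big(\widetilde O\big(\sqrt{d/T}\big)+\widetilde O(d/N)\Big)M^2 .
$$

The quantity $M$ arises from dependence between the task parameters and the feature covariances. The hypothesis $M=o(R/\sqrt T)$, where $R$ is the spread of the task parameters, makes the remainder negligible. The two methods then have the same rate. However, this hypothesis requires the dependence to disappear as more tasks are collected. We therefore ask:

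> *Can any estimator keep the rate $1/T$ without this hypothesis?*

The answer separates the two methods. MAML weights each task by a polynomial in its covariance, and a polynomial can be estimated without bias. BaMAML uses a rational function. With covariances normalized to have norm at most one, the rate is decided by whether this function has a pole within distance $\sqrt{d/N}$ of the point $1$.

### 1.1 Related Works

**Theory of meta linear regression.** Gao and Sener (2020) compare MAML with empirical risk minimization (ERM). Bai et al. (2021) obtain exact constants for iMAML with isotropic features. Lucas et al. (2020) and Konobeev et al. (2021) prove lower bounds for meta linear regression. Those bounds do not address dependence between a task's parameter and its unknown covariance. Such dependence is studied in random coefficient panel models (Chamberlain, 1992; Graham and Powell, 2012), in fixed dimension with $N\ge d$.

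**Functions of an unknown covariance.** The closest technique is that of Kong and Valiant (2018). They estimate a scalar from one regression dataset by combining polynomial approximation with unbiased chains of distinct samples, and our estimator uses this idea. Their error bound at degree $k$ has a factor $k^{O(k)}$, which is superpolynomial in $T$ at the degrees $k\asymp\log T$ needed here. Our variance bound has the sharp exponential rate.

Koltchinskii (2022) studies bias reduction for smooth functionals of a covariance. Zhang and Pilanci (2023) debias resolvents when the sample size exceeds the effective dimension. Second-moment calculations for spiked covariance models appear in Perry et al. (2018).

**Approximation and lower bounds.** The pairing of polynomial approximation with moment matching is due to Lepski et al. (1999) and Cai and Low (2011). Polyanskiy et al. (2017) use complex analysis to find a transition in the rate of population recovery. The role of conformal maps and Chebyshev expansions in noisy analytic continuation is classical; see Trefethen (2020).

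### 1.2 Our Contributions

**C1)** For one-step MAML, we attain the minimax rate $1/T$ for every $N\ge3$. Neither a smallness condition on $M$ nor the condition $T=\Omega(d)$ is needed.

**C2)** For BaMAML and iMAML, we locate the phase transition in $d/N$. We show that the minimax error is $T^{-1}(1+M^2T)^{1-\beta}$, up to an arbitrarily small change in the exponent. The lower bound reduces a model with order $d$ covariance spikes to a model with one spike, and it loses no factor of $d$.

**C3)** For every $d>N$, we construct two task distributions that generate the same data law but have different optimal BaMAML initializations.

## 2 PROBLEM DEFINITION AND SOLUTIONS

### 2.1 Problem Setup

**Data model.** The pairs $(Q_\tau,\theta_\tau)$, $\tau=1,\dots,T$, are independent copies of $(Q,\theta)\sim\Pi$, where $\Pi$ is unknown. For each task, the learner sees only a dataset $\mathcal D_\tau$ of $N$ independent samples

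$$
x\sim\mathcal N(0,Q_\tau),\qquad y=x^\top\theta_\tau+\epsilon,\qquad \epsilon\sim\mathcal N(0,1),
$$

with independent noise.

**Assumption 1 (Bounded eigenvalues).** $(1-a)I\preceq Q\preceq I$ for a fixed $a\in(0,1)$.

**Assumption 2 (Task parameters).** $\|\mathbb E\theta\|\le R$, $\ \mathbb E\|\theta-\mathbb E\theta\|^2\le R^2$, and $\ \mathbb E\|\mathbb E[\theta\mid Q]-\mathbb E\theta\|^2\le M^2$.

Let $\mathcal P(M)$ be the class of such laws, where $R>0$ is fixed and $0\le M\le R$. The upper eigenvalue bound is a normalization. At $M=R$ the dependence between $Q$ and $\theta$ is unrestricted.

**Methods.** We use the meta-test risk of Chen and Chen (2022, Proposition 1), which is the limit for a large adaptation sample:

$$
\mathcal R(\vartheta)=1+\mathbb E\big[(\vartheta-\theta)^\top f(Q)(\vartheta-\theta)\big].
$$

The weight function $f$ depends on the method. In Table 1, $\alpha\in(0,1)$ is the step size, $\gamma>0$ is the regularization weight, and $s\in(0,1)$ is the split ratio.

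*Table 1: Weight functions.*

| Method | $f(q)$ | $b$ |
|---|---|---|
| ERM | $q$ | $\infty$ |
| $k$-step MAML | $q(1-\alpha q)^{2k}$ | $\infty$ |
| iMAML | $q(1+q/\gamma)^{-2}$ | $1+\gamma$ |
| BaMAML | $q(1+q/(s\gamma))^{-1}(1+q/\gamma)^{-1}$ | $1+s\gamma$ |

Our results hold for every real rational $f$ such that $f(0)=0$, $f>0$ on $[1-a,1]$, and all finite poles are negative reals. The number $b$ is the distance from $1$ to the nearest pole. We write $f_-$ and $f_+$ for the minimum and maximum of $f$ on $[1-a,1]$.

**Statistical error.** The optimal initialization and the risk decomposition are

$$
\theta_0=\mathbb E[f(Q)]^{-1}\mathbb E[f(Q)\theta],\qquad
\mathcal R(\hat\theta)=\mathcal R(\theta_0)+\underbrace{\|\hat\theta-\theta_0\|^2_{\mathbb E f(Q)}}_{\mathcal E^2(\hat\theta)} .
$$

We study the minimax statistical error over all estimators based on $\mathcal D_1,\dots,\mathcal D_T$:

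$$
\mathfrak M=\inf_{\hat\theta}\ \sup_{\Pi\in\mathcal P(M)}\mathbb E\,\mathcal E^2(\hat\theta).
$$

**Remark 1 (Relation to the assumptions of Chen and Chen).** Their $M$ bounds $\|\mathbb E\theta-\theta_0\|$. Assumption 2 bounds this quantity by $(f_+/f_-)M$, so our lower bounds also apply with their definition. We read their independence of parameters and features as conditional on $Q_\tau$, since unconditional independence forces $\theta_0=\mathbb E\theta$. Our features are Gaussian, as in their sharp analysis and experiments, whereas their distribution-agnostic bounds assume bounded features.

### 2.2 A Debiased Meta Learner

Put

$$
J=[0,a],\qquad w(t)=f(1-t),\qquad h(t)=\frac{f(1-t)}{1-t},
$$

so that $f(Q)=h(I-Q)Q$. The functions $h$ and $w$ have the same finite poles. When there are any, they are real and the smallest is $b$.

Let $\operatorname{Av}$ denote the average over ordered tuples of distinct sample indices. For $0\le k<N$, define

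$$
Z_k(\vartheta;\mathcal D)=\operatorname{Av}\,(I-x_{i_1}x_{i_1}^\top)\cdots(I-x_{i_k}x_{i_k}^\top)\,x_{i_{k+1}}\big(y_{i_{k+1}}-x_{i_{k+1}}^\top\vartheta\big).
$$

Given the task, its mean is $(I-Q)^kQ(\theta-\vartheta)$. Choose a real polynomial $p(t)=\sum_{k=0}^Kp_kt^k$ that approximates $h$ on $J$. Starting from $\vartheta_1=0$, run

$$
\vartheta_{\tau+1}=\operatorname{Proj}\Big(\vartheta_\tau+\frac{2}{f_-\tau}\sum_{k=0}^Kp_kZ_k(\vartheta_\tau;\mathcal D_\tau)\Big),\qquad \hat\theta=\vartheta_{T+1}. \tag{1}
$$

The projection is onto the centered ball of radius $4Rf_+/f_-$.

**Proposition 1 (Error of the debiased learner).** *Suppose that $K<N$ and $\Delta:=\sup_J|h-p|\le f_-/2$. Let $r>1$ satisfy $r^2\ge(d+2K+2)/(N-K)$, and set*

$$
V=\frac{r+1}{r-1}\sum_{k=0}^K(k+1)|p_k|r^{k+1}.
$$

*For every $\Pi\in\mathcal P(M)$, the estimator (1) satisfies*

$$
\mathbb E\,\mathcal E^2(\hat\theta)\le C\big(M^2\Delta^2+V^2/T\big),
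$$

*where $C$ depends only on $f,a,R$.*

## 3 META-TEST RISK ANALYSIS

We treat MAML first and BaMAML second. All proofs are in the appendix.

### 3.1 Statistical Error Analysis for MAML

**Theorem 1 (Minimax error of MAML).** *Let $f$ be a polynomial with $\deg f\le N$. For all $d,T\ge1$ and $M\in[0,R]$,*

$$
\frac cT\le\mathfrak M\le\frac CT\Big(1+\frac dN\Big)^{\deg f},
$$

*where $c,C>0$ depend only on $f,a,R$.*

One-step MAML has $\deg f=3$. Three samples per task therefore suffice to remove the $M^2$ remainder.

### 3.2 Sharp Statistical Error Analysis for BaMAML

Suppose now that $b<\infty$. Define $\beta(\eta)=1$ for $\eta\le b^2$, and

$$
\beta(\eta)=\frac{\displaystyle\int_a^{b}\frac{dt}{\sqrt{t(t-a)(\eta-at)}}}{\displaystyle\int_a^{\sqrt\eta}\frac{dt}{\sqrt{t(t-a)(\eta-at)}}}\ \in(0,1)\qquad\text{for }\eta>b^2. \tag{2}
$$

**Theorem 2 (Minimax error of BaMAML and iMAML).** *Fix $\eta,\varepsilon>0$. There are $c,C>0$, depending only on $f,a,R,\eta,\varepsilon$, with the following property. Whenever*

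$$
d\ge C,\qquad |d/N-\eta|\le c,\qquad 1\le T\le e^{cd},\qquad 0\le M\le R,
$$

*we have*

$$
\frac cT\,(1+M^2T)^{1-\beta(\eta)-\varepsilon}\ \le\ \mathfrak M\ \le\ \frac CT\,(1+M^2T)^{1-\beta(\eta)+\varepsilon}.
$$

*If $\eta<b^2$, then $c/T\le\mathfrak M\le C/T$.*

The distributions that force the slow rate have simple marginals. In all of them, $\theta$ is exactly $\mathcal N(0,R^2I/d)$, and the law of $Q$ is the same and may be told to the learner. Only the coupling of $Q$ and $\theta$ is unknown.

**Corollary 1 (Comparison of MAML and BaMAML).** *Fix $\alpha,\gamma,s$. Let $d,N,T\to\infty$ with $d/N\to\eta>(1+s\gamma)^2$ and $\log T=o(d)$.*

1. *For fixed $M>0$, the minimax errors of MAML and BaMAML are*
$$
\mathfrak M^{\rm ma}\asymp T^{-1},\qquad \mathfrak M^{\rm ba}=T^{-\beta(\eta)+o(1)}.
$$
2. *If $M$ varies along the sequence, then $\mathfrak M^{\rm ba}=O(1/T)$ if and only if $M=O(1/\sqrt T)$.*

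The corollary follows directly from Theorems 1 and 2. Above the threshold, the hypothesis $M=o(R/\sqrt T)$ can thus be relaxed to $M=O(R/\sqrt T)$ for BaMAML, and no further. This includes the regime where $T\ge d$ grows polynomially in $d$.

The tuning that favors BaMAML in Chen and Chen (2022) also lowers the threshold. Their population-risk comparison takes $\gamma$ small, and their best asymptotic constant is obtained as $s\gamma\to0$. In both cases, $(1+s\gamma)^2$ approaches $1$.

### 3.3 Analysis with Infinitely Many Tasks

**Theorem 3 (Non-identifiability).** *Let $d>N$ and $M>0$. Unless $f$ is a polynomial of degree at most $N$, there are two laws in $\mathcal P(M)$ with the same data distribution and different optimal initializations. In particular, $\inf_T\mathfrak M>0$.*

Thus, for fixed $d>N$ and $M>0$, consistent estimation is possible for $k$-step MAML exactly when $N\ge2k+1$. It is impossible for BaMAML and iMAML.

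Some upper limit on $T$ in Theorem 2 is therefore necessary, and so is some remainder that does not vanish with $T$. However, $\mathfrak M$ is nonincreasing in $T$, so Theorem 2 shows that this remainder can be made exponentially small in $d$ in the proportional regime.

## 4 NUMERICAL ILLUSTRATION

The linear experiments of Chen and Chen use eigenvalues in $[0.1,2]$ and $\gamma=0.1$. After normalization, these give $a=0.95$ and $\gamma=0.05$. With $s=1/2$, the threshold is $b^2\approx1.05$. Table 2 evaluates (2) by quadrature.

*Table 2: Minimax exponents of $1/T$ for fixed $M>0$.*

| $d/N$ | $\le1.05$ | $1.2$ | $2$ | $4$ | $10$ |
|---|---|---|---|---|---|
| MAML | 1 | 1 | 1 | 1 | 1 |
| BaMAML | 1 | 0.69 | 0.40 | 0.29 | 0.22 |

At $d=2N$, a statistical error of $\delta$ requires order $\delta^{-1}$ tasks for MAML and roughly $\delta^{-2.5}$ tasks for BaMAML.

## 5 CONCLUSIONS

In distribution-agnostic meta linear regression, the MAML initialization can be learned at rate $1/T$. The BaMAML initialization has the slower exponent (2) once $d/N>(1+s\gamma)^2$, whatever estimator is used.

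These results concern the statistical error. They are compatible with the population-risk advantage of BaMAML, and with its advantage in the linear centroid model, where $M=0$. We have not determined the subpolynomial factors in Theorem 2, and we make no claim that (1) is computationally efficient at large degree. The rates for a finite adaptation sample also remain open.

## References

Y. Bai, M. Chen, P. Zhou, T. Zhao, J. Lee, S. Kakade, H. Wang, and C. Xiong. How important is the train-validation split in meta-learning? *ICML*, 2021.

T. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

G. Chamberlain. Efficiency bounds for semiparametric regression. *Econometrica*, 1992.

L. Chen and T. Chen. Is Bayesian model-agnostic meta learning better than model-agnostic meta learning, provably? *AISTATS*, 2022.

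C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

K. Gao and O. Sener. Modeling and optimization trade-off in meta-learning. *NeurIPS*, 2020.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

B. Graham and J. Powell. Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 2012.

E. Grant, C. Finn, S. Levine, T. Darrell, and T. Griffiths. Recasting gradient-based meta-learning as hierarchical Bayes. *ICLR*, 2018.

V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280, 2022.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

M. Konobeev, I. Kuzborskij, and C. Szepesvári. A distribution-dependent analysis of meta-learning. *ICML*, 2021.

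O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

J. Lucas, M. Ren, I. Kameni, T. Pitassi, and R. Zemel. Theoretical bounds on estimation error for meta-learning. arXiv:2010.07140, 2020.

A. Perry, A. Wein, A. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 2018.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

A. Rajeswaran, C. Finn, S. Kakade, and S. Levine. Meta-learning with implicit gradients. *NeurIPS*, 2019.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 2020.

F. Zhang and M. Pilanci. Optimal shrinkage for distributed second-order optimization. *ICML*, 2023.

---

# Supplementary Material

Appendix A collects supporting lemmas. Appendices B and C prove the upper and lower bounds, and Appendix D proves Theorem 3. The positive constants $c,C$ may change from line to line and never depend on $d,N,T,M$. Matrix norms are operator norms unless marked otherwise.

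## A Supporting Lemmas

### A.1 Approximation in a disk

For $r>1$, let $\mathbb D_r=\{z\in\mathbb C:|z|<r\}$, and put

$$
S(x)=\int_a^x\frac{dt}{\sqrt{t(t-a)(r^2-at)}},\qquad
S_0=\int_0^a\frac{dt}{\sqrt{t(a-t)(r^2-at)}},\qquad
\ell=\frac{\pi S(r)}{S_0}.
$$

For $r\ge b$, write $\beta_r=S(b)/S(r)=\beta(r^2)$. This is continuous in $r$.

**Lemma 1 (A classical conformal map).** *There is a conformal map $\psi$ from $\mathbb D_r$ onto the ellipse $\{\cosh z:0\le\operatorname{Re}z<\ell\}$ that is real on the real axis and maps $J$ onto $[-1,1]$. It satisfies $\psi(x)=\cosh(\pi S(x)/S_0)$ for $a\le x<r$.*

**Proof.** By the Schwarz–Christoffel formula, $S$ maps the upper half-plane conformally onto a rectangle. Its vertices are the images of $0,a,r^2/a,\infty$, with $S(a)=0$ and $S(0)=iS_0$.

The reflection $z\mapsto r^2/\bar z$ swaps $0$ with $\infty$ and $a$ with $r^2/a$. An anticonformal automorphism is determined by three boundary values, so this reflection corresponds to reflection in the vertical midline of the rectangle. Hence $S$ maps the upper half of $\mathbb D_r$ onto $(0,S(r))\times(0,S_0)$.

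The map $z\mapsto\cosh(\pi z/S_0)$ takes this rectangle onto the upper half of the ellipse. The composition takes the real diameter to the major axis, and Schwarz reflection completes the proof. $\square$

Let $\mathsf C_n$ be the Chebyshev polynomial, so that $\mathsf C_n(\cos\phi)=\cos n\phi$. Define

$$
\langle F\rangle_n=\frac1\pi\int_0^\pi F\big(\psi^{-1}(\cos\phi)\big)\cos(n\phi)\,d\phi .
$$

**Lemma 2 (Coefficients and approximation).** *Let $r>b$.*

*(a) If $F$ is holomorphic on $\mathbb D_r$, then $|\langle F\rangle_n|\le e^{-n\ell}\sup_{\mathbb D_r}|F|$.*

*(b) There is $n_0\ge1$ such that $|\langle w\rangle_n|\ge c\,e^{-n\ell\beta_r}$ for all $n\ge n_0$.*

*(c) Fix $0<\beta'<\beta_r$ and $1<r'<r$. For every $L\ge2$, there is a real polynomial $p$ of degree at most $C\log L$ with*

$$
\sup_J|h-p|\le CL^{-\beta'},\qquad \sum_k(k+1)|p_k|(r')^k\le CL^{1-\beta'}.
$$

**Proof.** The number $\langle F\rangle_n$ is the $n$th Laurent coefficient, on the unit circle, of

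$$
\tilde F(\zeta)=F\big(\psi^{-1}((\zeta+\zeta^{-1})/2)\big).
$$

(a) The function $\tilde F$ is holomorphic for $e^{-\ell}<|\zeta|<e^\ell$. Apply Cauchy's estimate.

(b) In $1\le|\zeta|<e^\ell$, the poles of $\tilde w$ are the points $\exp(\pi S(b')/S_0)$, where $b'\in[b,r)$ is a pole of $w$. The unique pole of smallest modulus is $\zeta_*=e^{\ell\beta_r}$. Moving the contour past it gives

$$
\langle w\rangle_n=P(n)\zeta_*^{-n}+O(\zeta_1^{-n})
$$

for a nonzero polynomial $P$ and some $\zeta_1>\zeta_*$.

(c) The function $\tilde h$ is holomorphic for $1/\zeta_*<|\zeta|<\zeta_*$, so $|\langle h\rangle_j|\le Ce^{-j\ell\beta'}$. Take $n=\lceil\ell^{-1}\log L\rceil$ and the truncated Chebyshev series

$$
F=\langle h\rangle_0+2\sum_{j=1}^n\langle h\rangle_j\,\mathsf C_j\circ\psi .
$$

Then $\sup_J|h-F|\le CL^{-\beta'}$. Since $|\mathsf C_j|\le e^{j\ell}$ on the ellipse, also $\sup_{\mathbb D_r}|F|\le CL^{1-\beta'}$. The Taylor coefficients $p_k$ of $F$ at $0$ are real and satisfy $|p_k|\le CL^{1-\beta'}r^{-k}$, which gives the second bound. Truncating at degree $\lceil\log L/\log(r/a)\rceil$ changes $F$ on $J$ by at most $CL^{-\beta'}$. $\square$

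### A.2 Variance of the chain statistics

**Lemma 3 (Centered chains).** *Let $z_1,\dots,z_N$ be independent $\mathcal N(0,I_D)$ vectors, and let $H_i=z_iz_i^\top-I$. For $B\in\mathbb C^{D\times D}$, $v\in\mathbb C^D$ and $1\le j\le N$,*

$$
\mathbb E\big\|\operatorname{Av}H_{i_1}BH_{i_2}\cdots BH_{i_j}v\big\|^2\le\|B\|^{2(j-1)}\|v\|^2\prod_{l=0}^{j-1}\frac{D+2l+1}{N-l}.
$$

**Proof.** By homogeneity, assume $\|B\|,\|v\|\le1$. Terms with different index sets are orthogonal. The left side therefore equals

$$
\frac{1}{N(N-1)\cdots(N-j+1)}\sum_{\pi}\mathbb E\big[(v^*H_{\pi(j)}B^*\cdots B^*H_{\pi(1)})(H_1B\cdots BH_jv)\big],
$$

where $\pi$ ranges over the permutations of $\{1,\dots,j\}$.

Call the two matrix indices of each factor $H$ its *slots*. The identity $\mathbb E[H_{ik}H_{i'k'}]=\delta_{ii'}\delta_{kk'}+\delta_{ik'}\delta_{ki'}$ turns the sum into a sum over $2^jj!$ gluings. A gluing matches each right-hand factor to a left-hand factor, in one of two orientations.

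After the indices are summed, each gluing consists of one path from $v^*$ to $v$ and some closed loops. The path contributes at most $1$ in modulus. Each loop is the trace of a product of contractions, so it contributes at most $D$.

To bound $\sum D^{\#\mathrm{loops}}$, glue the right-hand factors in the order $H_1,\dots,H_j$. At step $l$, the first slot of $H_l$ has $2(j-l+1)$ possible partners, and this choice determines the partner of its second slot. Gluing the first slot closes a loop for at most one choice, namely the other endpoint of its current path. Gluing the second slot never closes a loop, because its path ends at the still unglued factor $H_{l+1}$, or at $v$. Hence

$$
\sum D^{\#\mathrm{loops}}\le\prod_{l=1}^j\big(D+2(j-l+1)-1\big).\qquad\square
$$

**Lemma 4 (Second moment of $Z_k$).** *Let $k<N$, $r>1$ and $r^2\ge(d+2k+2)/(N-k)$. Conditionally on the task, with $\delta=\theta-\vartheta$,*

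$$
\big(\mathbb E\|Z_k\|^2\big)^{1/2}\le(k+1)\,r^{k+1}\,\frac{r+1}{r-1}\sqrt{1+\|\delta\|^2}.
$$

**Proof.** Put

$$
A=I-Q,\qquad E_i=Q-x_ix_i^\top,\qquad o_i=x_i(y_i-x_i^\top\vartheta)-Q\delta .
$$

For $|\zeta|=r$, let $G=(\zeta I-A)^{-1}=\sum_{l\ge0}A^l\zeta^{-l-1}$. Expand each factor $I-x_ix_i^\top=A+E_i$, and group the terms by the number $j$ of factors $E_i$. Extracting a Laurent coefficient gives

$$
Z_k=\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^k\sum_{j=0}^k(U_j+U_j')\,d\zeta, \tag{3}
$$

where

$$
U_j=\operatorname{Av}\,GE_{i_1}G\cdots E_{i_j}GQ\delta,\qquad
U_j'=\operatorname{Av}\,GE_{i_1}G\cdots E_{i_j}G\,o_{i_{j+1}} .
$$

We have $\|G\|\le1/(r-1)$. The matrix $B=Q^{1/2}GQ^{1/2}$ satisfies

$$
\|B\|\le\max_{0\le q\le1}\frac{q}{r-1+q}=\frac1r .
$$

Write $x_i=Q^{1/2}z_i$, so that $E_i=-Q^{1/2}H_iQ^{1/2}$. For $j\ge1$, Lemma 3 with $v=BQ^{1/2}\delta$ gives

$$
\|U_j\|_{L^2}\le\frac{1}{r-1}\,r^{j}\,r^{-(j-1)}\,\frac{\|\delta\|}{r}=\frac{\|\delta\|}{r-1}.
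$$

The same bound is immediate for $j=0$.

For $U_j'$, use the vectors $\tilde z_i=(z_i,\epsilon_i)\in\mathbb R^{d+1}$, and pad $B$ with a zero row and column. The vector $Q^{-1/2}o_i$ consists of the first $d$ coordinates of $(\tilde z_i\tilde z_i^\top-I)\tilde v$, where $\tilde v=(Q^{1/2}\delta,1)$. Lemma 3, with $D=d+1$ and $j+1$ factors, gives

$$
\|U_j'\|_{L^2}\le\frac{r}{r-1}\sqrt{1+\|\delta\|^2}.
$$

Apply Minkowski's inequality in (3). $\square$

### A.3 The van Trees inequality

We use the following special case of the multivariate inequality of Gill and Levit (1995).

**Lemma 5.** *Let $v$ have density $\prod_{i=1}^d\cos^2(\pi v_i/2)$ on $[-1,1]^d$. Given $v$, observe $T$ independent draws from a positive density $p_v$ that is smooth in $v$ and may be differentiated under the integral sign. Put $\mathcal I=\sup_v\mathbb E_v\|\nabla_v\log p_v\|^2$. For every smooth map $\theta_0:\mathbb R^d\to\mathbb R^d$ and every estimator,*

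$$
\mathbb E\|\hat\theta-\theta_0(v)\|^2\ge\frac{(\mathbb E\operatorname{div}\theta_0(v))^2}{T\mathcal I+\pi^2d}.
$$

## B Upper Bounds on the Statistical Error

### B.1 Proof of Proposition 1

Let $\tilde W=p(I-Q)Q$. Then $\|\tilde W-f(Q)\|\le\Delta$ and $\tilde W\succeq(f_-/2)I$. Define $\tilde\theta=\mathbb E[\tilde W]^{-1}\mathbb E[\tilde W\theta]$. With $\bar\delta=\mathbb E[\theta\mid Q]-\mathbb E\theta$, we have

$$
\tilde\theta=\mathbb E\theta+\mathbb E[\tilde W]^{-1}\mathbb E[\tilde W\bar\delta],\qquad
\theta_0=\mathbb E\theta+\mathbb E[f(Q)]^{-1}\mathbb E[f(Q)\bar\delta].
$$

Since $\mathbb E\|\bar\delta\|\le M\le R$, it follows that $\|\tilde\theta-\theta_0\|\le CM\Delta$ and $\|\tilde\theta\|\le4Rf_+/f_-$.

Given $\vartheta_\tau$, the sum in (1) has mean $\mathbb E[\tilde W](\tilde\theta-\vartheta_\tau)$. By Lemma 4, its second moment is at most $CV^2$. The projection does not increase the distance to $\tilde\theta$. Hence $e_\tau=\mathbb E\|\vartheta_\tau-\tilde\theta\|^2$ satisfies

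$$
e_{\tau+1}\le(1-2/\tau)e_\tau+C_1V^2/\tau^2 .
$$

The case $\tau=1$ gives $e_2\le C_1V^2$, and induction gives $e_{T+1}\le C_1V^2/T$. Finally,

$$
\mathcal E^2(\hat\theta)\le2f_+\big(\|\hat\theta-\tilde\theta\|^2+\|\tilde\theta-\theta_0\|^2\big).\qquad\square
$$

### B.2 Upper bounds in Theorems 1 and 2

**MAML.** Take $p=h$, so that $K=\deg f-1$ and $\Delta=0$. Choose

$$
r^2=\max\Big\{4,\frac{d+2K+2}{N-K}\Big\}\le C\Big(1+\frac dN\Big).
$$

Then $V^2\le C(1+d/N)^{\deg f}$, and Proposition 1 gives the claim.

**BaMAML below the threshold.** Suppose $\eta<b^2$, and choose $r'$ with $\max\{1,\sqrt\eta\}<r'<b$. Let $p$ be the Taylor polynomial of $h$ at $0$ of degree $K=\lceil C_1\log(2+M^2T)\rceil$. The Taylor series has radius of convergence $b$, so $V\le C$ at radius $r'$ and $\Delta\le C(a/r')^K$. For large $C_1$, this gives $\Delta\le f_-/2$ and $M^2\Delta^2\le C/T$.

**BaMAML at or above the threshold.** Suppose $\eta\ge b^2$. By continuity, we can choose $\sqrt\eta<r'<r$ and $\beta'>0$ with $\beta(\eta)-\varepsilon\le\beta'<\beta_r$. Apply Lemma 2(c) with $L=L_0\sqrt{1+M^2T}$, where the constant $L_0\ge2$ is large enough that $\Delta\le f_-/2$. At radius $r'$,

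$$
M^2\Delta^2+\frac{V^2}{T}\le C\Big(M^2L^{-2\beta'}+\frac{L^{2-2\beta'}}{T}\Big)\le\frac CT(1+M^2T)^{1-\beta'} .
$$

In the last two cases, $K\le C_2(1+\log T)\le C_2(1+cd)$, where $C_2$ does not depend on the constant $c$ of Theorem 2. Since $(r')^2>\eta$, taking $c$ small and $d$ large ensures that $K<N$ and $(d+2K+2)/(N-K)\le(r')^2$. Proposition 1 therefore applies with radius $r'$. $\square$

## C Lower Bounds on the Statistical Error

### C.1 The bound $c/T$

Take $Q=I$ and $\theta\sim\mathcal N(Rv/\sqrt d,\,R^2I/d)$ for $v\in[-1,1]^d$. These laws belong to $\mathcal P(0)$, and $\theta_0(v)=Rv/\sqrt d$. Reveal every $\theta_\tau$ to the learner. Lemma 5, with $\mathcal I=d$, gives

$$
\mathfrak M\ge\frac{f_-R^2}{T+\pi^2}.
$$

This completes Theorem 1. It also gives the lower bounds in Theorem 2 when $\eta\le b^2$ or $M^2T\le1$.

### C.2 The bound above the threshold

Assume $\eta>b^2$ and $M^2T>1$. Choose $b<r<r_1<\sqrt\eta$ with $\beta_r\le\beta(\eta)+\varepsilon$, and use the objects $\psi$ and $\ell$ of radius $r$.

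For a small constant $c_0>0$, set $m=\lceil c_0d\rceil$ and $d'=d-m$. With the constants of Theorem 2 chosen suitably, we have $N\le d$ and

$$
d'-3-r_1^2N\ge c_0d. \tag{4}
$$

**Step 1: Construction.** Fix an integer $n\ge n_0$. Let $\nu$ be the equal mixture of a point mass at $0$ and the law of $\psi^{-1}(\cos\phi)$, with $\phi$ uniform on $[0,\pi]$. Set $g(0)=0$ and $g(t)=\mathsf C_n(\psi(t))$ for $t\in(0,a]$. Then

$$
|g|\le1,\qquad\int g\,d\nu=0,\qquad\int Fg\,d\nu=\tfrac12\langle F\rangle_n. \tag{5}
$$

Under a base law $\Pi_0$, draw the following independently:

- a uniformly random orthonormal frame $(u_0,\dots,u_m)$ in $\mathbb R^d$;
- spike sizes $t_1,\dots,t_m\sim\nu$;
- amplitudes $\xi_0,\dots,\xi_m\ge0$, with $d\xi_0^2/R^2\sim\chi^2_{d-m}$ and $d\xi_i^2/R^2\sim\chi^2_1$ for $i\ge1$.

The task is

$$
Q=I-\sum_{i=1}^mt_iu_iu_i^\top,\qquad\theta=\sum_{i=0}^m\xi_iu_i .
$$

Assumption 1 holds. The vector $\theta$ is rotation invariant and $d\|\theta\|^2/R^2\sim\chi^2_d$, so $\theta\sim\mathcal N(0,R^2I/d)$.

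Put $\mu=M/(2R)\le1/2$ and $\iota_i=\mathbf 1\{\xi_i\le R/\sqrt d\}$. For $v\in[-1,1]^d$, define

$$
\frac{d\Pi_v}{d\Pi_0}=\prod_{i=1}^m\Lambda_i,\qquad\Lambda_i=1+\mu\,\iota_i\,g(t_i)\sin\langle v,u_i\rangle .
$$

By (5), this density integrates to one over $t_1,\dots,t_m$. Hence $\Pi_v$ is a probability law with the same marginal for $\theta$. The density is smooth in $v$, bounded away from zero, and has bounded derivatives. The induced data laws therefore satisfy the conditions of Lemma 5.

**Step 2: The optimal initialization.** Let $\mathcal H$ be generated by all the $\xi_i$, $t_i$ and $u_iu_i^\top$. Under $\Pi_0$, the signs of the $u_i$ are independent and uniform given $\mathcal H$. Since sine is odd, $\prod_i\Lambda_i$ averages to one over these signs. Thus the law on $\mathcal H$, and in particular the law of $Q$, does not depend on $v$. The same averaging gives

$$
\mathbb E_v[u_0\mid\mathcal H]=0,\qquad
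\mathbb E_v[u_i\mid\mathcal H]=\mu\,\iota_i\,g(t_i)\sin\langle v,u_i\rangle\,u_i\quad(i\ge1).
$$

Consequently $\|\mathbb E_v[\theta\mid\mathcal H]\|^2\le\mu^2mR^2/d\le M^2$. Jensen's inequality shows that $\Pi_v\in\mathcal P(M)$.

By rotation invariance, $\mathbb E_vf(Q)=\bar fI$ for a constant $\bar f\in[f_-,f_+]$. Also $f(Q)u_i=w(t_i)u_i$ for $i\ge1$. It follows that

$$
\theta_0(v)=\frac{m\mu\,\mathbb E[\xi_1\iota_1]\,\langle w\rangle_n}{2\bar f}\;\mathbb E_u\big[u\sin\langle v,u\rangle\big],
$$

where $u$ is uniform on the unit sphere. The last expectation has divergence

$$
\mathbb E_u\cos\langle v,u\rangle\ge1-\frac{\|v\|^2}{2d}\ge\frac12 .
$$

Moreover, $\mathbb E[\xi_1\iota_1]$ is a positive absolute constant times $R/\sqrt d$. So $\operatorname{div}\theta_0$ has constant sign, and Lemma 2(b) gives

$$
|\operatorname{div}\theta_0(v)|\ge cM\sqrt d\,e^{-n\ell\beta_r}. \tag{6}
$$

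**Step 3: Reduction to one spike.** Let $\sigma_i=\nabla_v\log\Lambda_i$, so that $\|\sigma_i\|\le2\mu$. The score of one dataset $\mathcal D$ is $\sum_{i=1}^m\mathbb E_v[\sigma_i\mid\mathcal D]$. Let $\mathcal G$ be generated by all the task variables of Step 1 except $(u_1,t_1)$. The triangle inequality, exchangeability and Jensen's inequality give

$$
\mathcal I\le m^2\sup_v\mathbb E_v\big\|\mathbb E_v[\sigma_1\mid\mathcal D,\mathcal G]\big\|^2. \tag{7}
$$

Condition on $\mathcal G$, and write $(u,t,\xi)=(u_1,t_1,\xi_1)$. We may assume $\xi\le R/\sqrt d$, since otherwise $\sigma_1=0$.

Let $\mathcal V$ be the orthogonal complement of $\{u_j:j\ne1\}$. It has dimension $d'$. From now on, $\mathbb E_u$ denotes the uniform average over its unit sphere. Relative to this uniform law times $\nu$, the pair $(u,t)$ has density $\Lambda_1$.

The feature components in $\mathcal V^\perp$ have a known law and a known effect on the labels. Once this effect is subtracted, they are independent of $(u,t)$ and of the rest of the data, so they can be discarded. What remains is a dataset $(X,y)$ of $N$ independent samples

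$$
x\sim\mathcal N(0,I_{\mathcal V}-tuu^\top),\qquad y=\xi\langle x,u\rangle+\epsilon. \tag{8}
$$

Let $L_{u,t}$ be its likelihood ratio with respect to the standard Gaussian law $\mathbb P_*$. Define

$$
\mathsf L=\mathbb E_u\!\int\Lambda_1L_{u,t}\,\nu(dt),\qquad
\mathsf N=\mathbb E_u\!\int g(t)\cos\langle v,u\rangle\,u\,L_{u,t}\,\nu(dt).
$$

The reduced data have density $\mathsf L$, and the posterior mean of $\sigma_1$ is $\mu\mathsf N/\mathsf L$.

The atom of $\nu$ bounds the denominator from below. Since $L_{u,0}=\exp(\xi y^\top Xu-\xi^2\|Xu\|^2/2)$, Jensen's inequality gives

$$
\mathsf L\ge\tfrac12\mathbb E_uL_{u,0}\ge\tfrac12\exp\Big(-\frac{\xi^2\|X\|_{\rm F}^2}{2d'}\Big).
$$

On the event $\|X\|_{\rm F}^2\le2Nd'$, this is at least $e^{-R^2}/2$. Under (8), the complementary event has probability at most $\mathbb P(\chi^2_{Nd'}>2Nd')\le e^{-Nd'/8}$. On that event we use $\|\sigma_1\|\le2\mu$. Therefore

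$$
\mathbb E_v\Big[\big\|\mathbb E_v[\sigma_1\mid\mathcal D,\mathcal G]\big\|^2\ \Big|\ \mathcal G\Big]
\le C\mu^2\big(\mathbb E_*\|\mathsf N\|^2+e^{-Nd'/8}\big). \tag{9}
$$

**Step 4: The second moment.** Let $\Sigma_{u,t}$ be the covariance of one sample in (8). The matrix $\Sigma_{u,t}-I$ is supported on the span of $u$ and the label coordinate, where it equals

$$
A_t=\begin{pmatrix}-t&\xi(1-t)\\ \xi(1-t)&\xi^2(1-t)\end{pmatrix},\qquad\det A_t=-\xi^2(1-t).
$$

For large $d$ we have $0\prec\Sigma_{u,t}\prec2I$. Gaussian integration then gives

$$
\mathbb E_*[L_{u,t}L_{u',t'}]=\det\big(I-(\Sigma_{u,t}-I)(\Sigma_{u',t'}-I)\big)^{-N/2}.
$$

Put $\rho=\langle u,u'\rangle$ and $P=\operatorname{diag}(\rho,1)$. The determinant equals

$$
\det(I_2-A_tPA_{t'}P)=1-tt'\rho^2-(1-t)(1-t')\,\xi^2\big(2\rho+\xi^2(1-\rho^2)\big).
$$

Thus $\mathbb E_*[L_{u,t}L_{u',t'}]=F_\rho(t,t')$, where

$$
F_\rho=(1-tt'\rho^2)^{-N/2}(1-\Gamma_\rho)^{-N/2},\qquad
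\Gamma_\rho=\frac{(1-t)(1-t')\,\xi^2\big(2\rho+\xi^2(1-\rho^2)\big)}{1-tt'\rho^2}.
$$

Let $\Psi(\rho)=\iint F_\rho(t,t')g(t)g(t')\,\nu(dt)\nu(dt')$. Cosine is even and the law of $u'$ is symmetric, so

$$
\mathbb E_*\|\mathsf N\|^2=\mathbb E_{u,u'}\big[\cos\langle v,u\rangle\cos\langle v,u'\rangle\,\rho\,\Psi(\rho)\big]
\le\tfrac12\,\mathbb E\big[|\rho|\,|\Psi(\rho)-\Psi(-\rho)|\big]. \tag{10}
$$

Extend $F_\rho$, using principal branches, to complex $t,t'$ with $|t|,|t'|\le r$ and $|tt'|\rho^2\le\max\{1/2,a^2\}$. On this set,

$$
|\Gamma_{\pm\rho}|\le C/d,\qquad|\Gamma_\rho-\Gamma_{-\rho}|\le C|\rho|/d .
$$

Since $N\le d$, the derivative of $(1-z)^{-N/2}$ is $O(d)$ on $|z|\le C/d$. Hence

$$
|F_\rho(t,t')-F_{-\rho}(t,t')|\le C|\rho|\,(1-|tt'|\rho^2)^{-N/2}. \tag{11}
$$

Because $r_1>r$, there is a constant $\rho_0>0$ such that $r^2\rho_0^2\le1/2$ and $1-r^2\rho^2\ge(1-\rho^2)^{r_1^2}$ for $|\rho|\le\rho_0$. We distinguish two cases.

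- If $|\rho|\le\rho_0$, then $F_\rho-F_{-\rho}$ is holomorphic on $\mathbb D_r\times\mathbb D_r$. Apply (5) and Lemma 2(a) in each variable, and then (11).
- If $|\rho|>\rho_0$, apply (11) directly for $t,t'\in J$, using $|g|\le1$ and $1-tt'\rho^2\ge(1-\rho^2)^{r_1^2}$.

Together, these give

$$
|\Psi(\rho)-\Psi(-\rho)|\le C|\rho|\,(1-\rho^2)^{-r_1^2N/2}\big(e^{-2n\ell}+\mathbf 1\{|\rho|>\rho_0\}\big).
$$

The density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d'-3)/2}$. By (4) and (10), for some constant $c_1>0$,

$$
\mathbb E_*\|\mathsf N\|^2\le C\sqrt d\int_{-1}^1\rho^2e^{-c_0d\rho^2/2}\big(e^{-2n\ell}+\mathbf 1\{|\rho|>\rho_0\}\big)\,d\rho
\le\frac Cd\big(e^{-2n\ell}+e^{-c_1d}\big).
$$

This bound is uniform in $v$ and $\mathcal G$, and its constants do not depend on $n$. Substituting it into (9) and (7), and decreasing $c_1$ if necessary, yields

$$
\mathcal I\le CM^2d\,\big(e^{-2n\ell}+e^{-c_1d}\big). \tag{12}
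$$

**Step 5: Conclusion.** Lemma 5, (6) and (12) give

$$
\mathfrak M\ge\frac{cM^2e^{-2n\ell\beta_r}}{1+M^2T\,(e^{-2n\ell}+e^{-c_1d})}.
$$

Take $n=\max\{n_0,\lceil\log(M^2T)/(2\ell)\rceil\}$, so that $e^{-2n\ell}\asymp(M^2T)^{-1}$. For $T\le e^{c_1d}$, the denominator is bounded by a constant. Since $M^2T>1$,

$$
\mathfrak M\ge cM^2(M^2T)^{-\beta_r}\ge\frac cT(1+M^2T)^{1-\beta(\eta)-\varepsilon}.
$$

This completes the proof of Theorem 2. $\square$

## D Proof of Theorem 3

We find a differential operator that annihilates the likelihood but not $f(Q)\theta$.

**Step 1: The operator.** Parametrize a task by $(\Omega,\theta)$, where $\Omega=Q^{-1}$. On symmetric matrices, put $\partial_{ij}=\frac{1+\delta_{ij}}2\,\partial/\partial\Omega_{ij}$. Let $\mathsf D$ be the determinant of the array of commuting operators whose $i$th row is

$$
(\partial_{i1},\dots,\partial_{iN},\ \partial/\partial\theta_i),\qquad i=1,\dots,N+1 .
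$$

This is defined because $d\ge N+1$. Set $\mathsf KG=\mathsf D[\det(\Omega)^{-N/2}G]$.

The density $p_{\Omega,\theta}$ of one dataset satisfies

$$
\det(\Omega)^{-N/2}p_{\Omega,\theta}(X,y)\propto\exp\Big(-\tfrac12\operatorname{tr}(\Omega X^\top X)-\tfrac12\|y-X\theta\|^2\Big).
$$

Let $e_1,\dots,e_d$ be the standard basis. Applying $\mathsf D$ multiplies the function above by the determinant of the first $N+1$ rows of

$$
X^\top\big[-\tfrac12Xe_1,\ \dots,\ -\tfrac12Xe_N,\ y-X\theta\big].
$$

This matrix has rank at most $N$. Hence

$$
\mathsf Kp_{\Omega,\theta}(X,y)=0. \tag{13}
$$

**Step 2: Its action on the target.** Fix $q\in(1-a,1)$. For $F$ analytic near $q$, let $\lambda(F)$ be the value of $\mathsf K[e_{N+1}^\top F(\Omega^{-1})\theta]$ at $\Omega=I/q$. The operator $\mathsf D$ is homogeneous of order one in $\theta$ and of order $N$ in $\Omega$. So $\lambda(F)$ does not depend on $\theta$, and it is a linear combination of $F(q),\dots,F^{(N)}(q)$.

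For $1\le j\le N$, the statistic $x_1x_1^\top\cdots x_{j-1}x_{j-1}^\top x_jy_j$ has mean $Q^j\theta$. Differentiating under the integral and using (13) gives $\lambda(x^j)=0$.

On the other hand,

$$
\det(\Omega)^{-N/2}=(2\pi)^{-Nd/2}\int e^{-\operatorname{tr}(\Omega X^\top X)/2}\,dX .
$$

Thus $\lambda(1)$ is a nonzero multiple of a Gaussian integral of the leading $N\times N$ minor of $X^\top X$. This minor is positive almost everywhere, so $\lambda(1)\ne0$.

The functional $F\mapsto(F(x)/x)^{(N)}\big|_{x=q}$ also depends only on $F(q),\dots,F^{(N)}(q)$. It too vanishes on $x,\dots,x^N$ and is nonzero on $1$. Therefore $\lambda$ is a nonzero multiple of it. By hypothesis, $f(x)/x$ is not a polynomial of degree less than $N$, so we can choose $q$ with $\lambda(f)\ne0$.

**Step 3: The two distributions.** Let $\pi_0$ be the density under which $\Omega$ is uniform on a small ball about $I/q$ and, independently, $\theta\sim\mathcal N(0,R^2I/d)$. Take the ball small enough that Assumption 1 holds and that $\mathsf K[e_{N+1}^\top f(\Omega^{-1})\theta]$ does not vanish on it.

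Let $\varphi(\Omega,\theta)\ge0$ be a nonzero smooth function, even in $\theta$, with compact support in the interior of the support of $\pi_0$. Put $\omega=\det(\Omega)^{-N/2}\mathsf D\varphi$. Then $\omega$ is bounded, compactly supported and odd in $\theta$. For smooth $G$, integration by parts gives

$$
\int G\,\omega=(-1)^{N+1}\int\varphi\,\mathsf KG. \tag{14}
$$

For small $\delta>0$, the functions $\pi_\pm=\pi_0\pm\delta\omega$ are probability densities. Since $\omega$ is odd in $\theta$, they have the same marginal for $Q$, and both satisfy $\mathbb E\|\theta\|^2=R^2$. Their conditional means $\mathbb E[\theta\mid Q]$ are uniformly $O(\delta)$. Both laws therefore belong to $\mathcal P(M)$ when $\delta$ is small enough.

By (13) and (14), the two laws generate the same data distribution. By Step 2 and (14),

$$
\mathbb E_+[f(Q)\theta]=-\mathbb E_-[f(Q)\theta]\ne0 .
$$

Their optimal initializations are thus $\theta_0^+$ and $-\theta_0^+$, with $\theta_0^+\ne0$. Any estimator has the same distribution under both laws. The parallelogram identity now gives $\mathfrak M\ge f_-\|\theta_0^+\|^2>0$ for every $T$. $\square$
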